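\documentclass[11pt]{amsart}
\usepackage{amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\ear{\operatorname{ear}}
\def\eps{\varepsilon}
\def\dint{\,\textup{d}}

\begin{document}

\title{Thresholds for the monotonicity of volume moments of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d\ge2$ and $k\ge1$. We show that the $k$-th moment of the volume of the convex hull of $n$ uniform random points in a convex body in $\R^d$ is monotone under inclusion of the bodies for all $n\ge N(d,k)$, and we determine how the least such number grows as $k\to\infty$. For fixed $d\ge3$ it has the order $(k/\log k)^{d/2}$. In the plane it is asymptotic to $(128\pi^2k/(9\log k))^{1/3}$.
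\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^d$ be a convex body, and let $X_1,\dots,X_n$ be independent and uniformly distributed in $K$. Their convex hull $P_n=[X_1,\dots,X_n]$ is the standard model of a random polytope. Much is known about its volume $V_d(P_n)$ when $K$ is fixed and $n$ is large, see e.g. B\'ar\'any and Larman \cite{BL} for the expectation, Vu \cite{Vu} and Brunel \cite{Br} for deviation inequalities, and the survey by Reitzner \cite{Re}.

Beermann and Reitzner \cite{BR} discuss two monotonicity problems which such estimates do not decide. One concerns the expected face numbers as functions of $n$. For the number of vertices it has recently been solved, see Aiger \cite{Ai} and Pafis and Tziotziou \cite{PT}. The other concerns the moments $\E V_d(P_n)^k$ as functions of $K$, and it is the subject of this paper. We determine how many points are needed to make the $k$-th moment monotone. In dimension $d\ge3$ the answer is given up to factors depending on $d$, and in the plane with the exact asymptotic constant.

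\section{Monotonicity of the moments with respect to set inclusion}

Let $P_n^K$ denote the random polytope in $K$. For $n\ge d+1$ and real $k\ge1$ we ask whether all convex bodies in $\R^d$ satisfy
\begin{equation}\label{mon}
K\subset L\quad\Longrightarrow\quad \E V_d(P_n^K)^k\le \E V_d(P_n^L)^k .
\end{equation}

For $k=1$ and $n=d+1$ this was asked by Meckes \cite{Me} in connection with the slicing problem, and for $k=1$ and general $n$ by Reitzner, see \cite{Ra}. For simplices and integer $k$ the answer is known. Rademacher \cite{Ra} proved \eqref{mon} for $d=2$ and $k=1,2$, and disproved it for $d\ge4$. Reichenwallner and Reitzner \cite{RR} disproved it for $d=2$, $k\ge3$ and for $d=3$, $k\ge2$. Kunis, Reichenwallner and Reitzner \cite{KRR} disproved it for $d=3$, $k=1$.

Rademacher \cite[Section 4]{Ra} asked whether the expectation becomes monotone once $n$ exceeds a bound depending only on $d$, and this is the open problem in \cite[Section 2]{BR}. We treat all moments at once. Let $N(d,k)$ be the least $N\ge d+1$ such that \eqref{mon} holds for every $n\ge N$.

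\begin{theorem}\label{thm:d}
For every $d\ge3$ there are $c,C,n_0>0$ such that for $n\ge n_0$
\begin{itemize}
\item[(a)] \eqref{mon} holds if $1\le k\le c\,n^{2/d}\log n$,
\item[(b)] \eqref{mon} fails if $C\,n^{2/d}\log n\le k\le n^{2/d+1/50}$.
\end{itemize}
\end{theorem}

One might expect the threshold $n\log n$ in the plane. In fact it is much larger, and it is sharp.

\begin{theorem}\label{thm:2}
Let $d=2$ and $\kappa=27/(128\pi^2)$. For every $\eps\in(0,1)$ there is an $n_0$ such that for $n\ge n_0$
\begin{itemize}
\item[(a)] \eqref{mon} holds if $1\le k\le(1-\eps)\kappa\, n^3\log n$,
\item[(b)] \eqref{mon} fails if $k\ge(1+\eps)\kappa\, n^3\log n$.
\end{itemize}
\end{theorem}

Solving these conditions for $n$ gives the following.

\begin{corollary}
$N(d,k)$ is finite for all $d\ge2$ and $k\ge1$. For $d\ge3$ and $k\ge2$,
$$c_d\Big(\frac k{\log k}\Big)^{d/2}\le N(d,k)\le C_d\Big(\frac k{\log k}\Big)^{d/2}$$
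with positive constants depending only on $d$. In the plane, as $k\to\infty$,
$$N(2,k)=(1+o(1))\Big(\frac{128\pi^2}{9}\,\frac k{\log k}\Big)^{1/3}.$$
\end{corollary}

The special case $k=1$ answers the question from \cite{Ra} and \cite{BR} affirmatively.

The two thresholds have different causes. We weight the sample by $V_d(P_n)^k$. By a criterion of Rademacher, \eqref{mon} means that an additional boundary point is always at least as useful as an additional uniform point.

For $d\ge3$, a point at the apex of a circular cone adds volume of order $n^{-2/d}$, and placing it there costs only a power of $n$ in probability. So for $k\ge Cn^{2/d}\log n$ the weight forces a point to the apex. If the apex is replaced by a tiny simplex, all vertices of this simplex are occupied, and its centre becomes almost useless.

In the plane a boundary point is never useless. For $k\ge n^2$ it multiplies the moment by at least $4-o(1)$. A uniform point can do better only when three quarters of the sample points are vertices, and this first happens in a regular polygon.

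Theorem \ref{thm:d} gives the order of the first exponent at which \eqref{mon} fails. We do not decide whether, for $d\ge3$, it also fails for every $k>n^{2/d+1/50}$.

\section{Appendix: Volume moments of random polytopes}

We first reduce the problem to a single convex body. For $y\in\R^d$ put $P_n^y=[y,P_n]$ and
$$Z_n=\E V_d(P_n)^k,\qquad Z_n(y)=\E V_d(P_n^y)^k .$$
Thus $Z_{n+1}$ is the mean of $Z_n(y)$ over $y\in K$. For simplices the next lemma is due to Rademacher \cite{Ra}, see also \cite[Lemma 1]{RR}.

\begin{lemma}\label{lem:crit}
Property \eqref{mon} holds for $n+1$ points if and only if $Z_n(x)\ge Z_{n+1}$ for every convex body $K$ and every $x\in\partial K$.
\end{lemma}

\begin{proof}
We indicate the body by a superscript. Both $Z^K_{n+1}$ and $Z_n^K(y)$ are continuous in $(K,y)$. For $K\subset L$, splitting according to the number of points in $L\setminus K$ gives, locally uniformly in $K$ and $L$,
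$$Z^L_{n+1}-Z^K_{n+1}=\frac{n+1}{V_d(K)}\int_{L\setminus K}\big(Z_n^K(y)-Z^K_{n+1}\big)\dint y+O\big(V_d(L\setminus K)^2\big).$$
If the condition holds, then along the increasing family $(1-t)K+tL$ the moment has nonnegative lower right derivatives. Being continuous, it is nondecreasing.

Conversely, let $Z^K_n(x)<Z^K_{n+1}$. For $y\notin K$ close to $x$, the body $L=[y,K]$ satisfies $Z_n^L(y)<Z^L_{n+1}$. The point $y$ can be cut off from $L$ by a cap of arbitrarily small diameter. By the displayed formula this strictly increases the moment.
\end{proof}

We will compare $Z_n(x)$ with $Z_{n+1}$. The shift from $n$ to $n+1$ is absorbed by the constants and by $\eps$ in the theorems. From now on $|\cdot|$ is Lebesgue measure normalized by $|K|=1$, and $n$ is large. The letters $c,C$ denote positive constants depending only on $d$. All terms $o(1)$ are uniform in $K$, $x$ and the stated range of $k$.

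Let $\mu_n$ and $\mu_n^x$ be the probability measures on $K^n$ with densities $|P_n|^k/Z_n$ and $|P_n^x|^k/Z_n(x)$. The symbol $\P$ refers to uniform samples. Since the weights increase with the volume,
\begin{equation}\label{large}
\mu_n(|P_n|<s)\le\P(|P_n|<s),\qquad \mu_n^x(|P^x_n|<s)\le\P(|P_n|<s).
\end{equation}
With $g(y)=|P_n^y|-|P_n|$ we have
\begin{equation}\label{gain}
\frac{Z_n(y)}{Z_n}=\E_{\mu_n}\Big(1+\frac{g(y)}{|P_n|}\Big)^k\ge1+k\,\E_{\mu_n}g(y).
\end{equation}

Brunel \cite[Theorem 1]{Br} proved that for every convex body of dimension $d\ge2$
\begin{equation}\label{brunel}
\P\big(|K\setminus P_n|>Cn^{-2/(d+1)}+t/n\big)\le Ce^{-ct},\qquad t>0 .
\end{equation}
Let $P$ be the convex hull of a binomial number of uniform points, with mean $\nu$. This number is below $\nu/2$ with probability at most $e^{-\nu/8}\le(8p/\nu)^p$. Hence \eqref{brunel} gives the $L^p$ bound
\begin{equation}\label{Lp}
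\big\|\,|K\setminus P|\,\big\|_p\le C\nu^{-2/(d+1)}+C\min(1,p/\nu),\qquad p\ge1 .
\end{equation}

For moderate $k$, the weighted sample contains a large uniform sample.

\begin{lemma}\label{lem:sub}
Let $d\ge2$ and $1\le k\le n/(4d+4)$.
\begin{itemize}
\item[(a)] $Z_n(x)\le2Z_{n-1}(x)$ for all $x\in K$.
\item[(b)] A sample with law $\mu_n$ can be coupled with two independent uniform samples of size $\lfloor n/10\rfloor$ so that, with probability at least $1-e^{-cn}$, it contains them as disjoint subsamples.
\item[(c)] $1-Z_{n-1}/Z_n\le Ck\,n^{-1-2/(d+1)}$.
\end{itemize}
\end{lemma}

We write $P'$ and $P''$ for the convex hulls of the two uniform samples in (b).

\begin{proof}
Let $Q$ be $P_n$ or $P_n^x$, let $Q_i$ be the hull after deleting $X_i$, and put $\delta_i=|Q\setminus Q_i|$. By Carath\'eodory's theorem a point of $Q$ is lost in at most $d+1$ of these deletions. Thus $\sum\delta_i\le(d+1)|Q|$, and
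\begin{equation}\label{del}
\sum_{i=1}^n\big(|Q|^k-|Q_i|^k\big)\le k|Q|^{k-1}\sum_{i=1}^n\delta_i\le\frac n4|Q|^k .
\end{equation}
Taking expectations gives (a).

Let $Q=P_n$ and $j\le n/2$. Under $\mu_n$, the conditional density of $X_j$ given the preceding points is everywhere at least
$$\frac{\E(|Q_j|^k\mid X_1,\dots,X_{j-1})}{\E(|Q|^k\mid X_1,\dots,X_{j-1})}\ge\frac12 ,$$
by \eqref{del} and the exchangeability of $X_j,\dots,X_n$. So we may generate $X_j$ by tossing a fair coin. On heads we take the next unused point of an independent uniform sequence, and on tails we use the residual law. With probability at least $1-e^{-cn}$ there are at least $n/5$ heads. This proves (b).

When the coupling succeeds, no deletion removes a point of $P'\cap P''$. Distinguishing $|Q|\ge\frac12$ and $|Q|<\frac12$ we get
$$\sum\delta_i/|Q|\le2(d+1)\,|K\setminus(P'\cap P'')| .$$
Since $1-Z_{n-1}/Z_n\le\frac kn\,\E_{\mu_n}\sum\delta_i/|Q|$, part (c) follows from \eqref{brunel}.
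\end{proof}

\subsection{The Case of Low Moments in Dimension $d\ge3$}

We need to know how much volume one point can add. As in Vu \cite{Vu}, we use a visibility region,
$$W(y,P)=\{w\in K\colon [y,w]\cap P=\emptyset\}.$$
It contains $[y,P]\setminus P$, and it shrinks when $P$ grows. By a cone we mean the convex hull of a point and a $(d-1)$-dimensional convex body.

\begin{lemma}\label{lem:vis}
Let $d\ge3$. Let $Y=|W(y,P_n)|$ with $y\in K$, or $Y=|\Gamma\setminus P_n|$ with a cone $\Gamma\subset K$. Then
$$\P(Y>Cn^{-2/d})\le\exp(-n^{1/4}),$$
and $\E e^{\lambda Y}\le2\exp(C\lambda n^{-2/d})$ for $0\le\lambda\le cn/\log n$.
\end{lemma}

\begin{proof}
It suffices to show
\begin{equation}\label{Yp}
\|Y\|_p\le C\big(n^{-2/d}+pn^{-1}\log n\big),\qquad p\ge1 .
\end{equation}
The first claim then follows from Markov's inequality with $p=n^{1/4}$. The second follows from the exponential series and $p^p\le e^pp!$.

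After an affine map, $K$ has volume one and width one in the last coordinate. Let $S_r$ be the section at signed height $r$ above $y$, and $s_r$ its $(d-1)$-dimensional volume. Then $|r|\le1$ and $s_r\le d$. Project the sample points in the cone $[y,S_r]$ from $y$ onto $S_r$. This gives a binomial number of uniform points in $S_r$, with mean $n|r|s_r/d$, whose convex hull is disjoint from $W(y,P_n)$. By \eqref{Lp} in dimension $d-1$, the $L^p$ norm of the $(d-1)$-dimensional volume of $W(y,P_n)\cap S_r$ is at most
$$C(n|r|)^{-2/d}+C\min\big(1,p/(n|r|)\big).$$
Since $2/d<1$, Minkowski's integral inequality gives \eqref{Yp}.

Now let $\Gamma$ be a cone with apex $y$, and let $w\in\Gamma\setminus P_n$ have relative height $r\in(0,1)$ above $y$. Either $w\in W(y,P_n)$, or the ray from $y$ through $w$ misses $P_n$ beyond $w$. In the second case $w$ is not in the convex hull of the projections, onto its section, of the sample points of $\Gamma$ beyond that section. These projections are uniform, and their mean number is at least $n|\Gamma|(1-r)$. The same integration applies, with $1-r$ in place of $|r|$.
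\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:d}(a)]
Let $k\le\gamma n^{2/d}\log n$ and $\eta=1/(d(d+1))$. We first bound the expectation in \eqref{gain} from above, for any $y\in K$. Since $Z_n\ge2^{-k-1}$, the event $|P_n|<\frac12$ contributes at most $2^{k+1}\P(|P_n|<\frac12)=o(1)$. On its complement, failure of the coupling contributes at most $2^ke^{-cn}=o(1)$. Hence, by Lemma \ref{lem:vis},
$$Z_n(y)/Z_n\le\E\exp\big(2k|W(y,P')|\big)+o(1)\le3n^{C\gamma}.$$
Under $\mu_n$ each sample point has density $Z_{n-1}(y)/Z_n\le Z_{n-1}(y)/Z_{n-1}$. So for small $\gamma$ this density is at most $n^\eta$.

Let $x\in\partial K$, and let $T$ be a nonconstant affine function with $T\ge0$ on $K$ and $T(x)=0$. Put $D(s)=K\cap\{T\le s\}$, and choose $s$ with $|D(s)|=M/n$. If $M$ is a large constant, Lemma \ref{lem:sub}(b) and \eqref{Lp}, applied in $D(s)$, show that
$$|D(s)\cap P_n|\ge M/(2n)$$
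with $\mu_n$-probability at least $\frac34$.

For $0<\lambda<1$, shrinking $D(s)$ by the factor $1-\lambda$ towards one of its points with $T=s$ gives a subset of $\{T\ge\lambda s\}$. Therefore $|D(\lambda s)|\le d\lambda M/n$. For $\lambda=n^{-\eta}/(4dM)$, the density bound shows that $D(\lambda s)$ contains no sample point with probability at least $\frac34$.

If both events occur, then $x+\lambda(D(s)\cap P_n-x)$ lies in $P_n^x\setminus P_n$. So $g(x)\ge cn^{-1-d\eta}$ with probability at least $\frac12$. By \eqref{gain} and Lemma \ref{lem:sub}(c),
$$\frac{Z_n(x)}{Z_n}\ge1+ck\,n^{-1-\frac1{d+1}}>1+Ck\,n^{-1-\frac2{d+1}}\ge\frac{Z_{n+1}}{Z_n}.$$
Lemma \ref{lem:crit} completes the proof.
\end{proof}

\subsection{The Case of a Blunted Cone}

Here we prove Theorem \ref{thm:d}(b). Let
$$C_0n^{2/d}\log n\le k\le2n^{2/d+1/50},$$
where $C_0$ is fixed in Step 3. Write points as $(z,r)\in\R^{d-1}\times\R$. Let $B$ be the unit ball of $\R^{d-1}$, and let $\Delta$ be an inscribed regular simplex with vertices $e_1,\dots,e_d$. Put
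$$a=n^{-7/(4d)},\qquad K=[a\Delta\times\{0\},\,B\times\{1\}],\qquad x=(0,0),\qquad v_i=(ae_i,0).$$
The section of $K$ at height $r$ is $(1-r)a\Delta+rB$. The volume of $K$ is of order one, so its normalization affects only constants.

Let $o=(0,\frac12)$. After dilation by $1/a$, the simplex $[v_1,\dots,v_d,o]$ converges to the prism $\Delta\times[0,\infty)$, and $\Delta$ has inradius $1/(d-1)$. Hence there is a constant $\eps_0>0$ such that
\begin{equation}\label{disc}
\Big\{\Big(z,\frac a{4d}\Big)\colon\|z\|\le\frac a{2d}\Big\}\subset[p_1,\dots,p_d,o]\quad\text{if all }\|p_i-v_i\|\le\eps_0a .
\end{equation}

\medskip\noindent{\it Step 1: Typical samples.}
For a nonempty face $G$ of $\Delta$, including $\Delta$ itself, let $N_G$ be its normal cone. Nearest point projection in each section shows that $K$ is the union of the sets $[aG\times\{0\},(B\cap N_G)\times\{1\}]$. Each of these is a cone with apex at a vertex of $aG\times\{0\}$. By Lemma \ref{lem:vis},
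\begin{equation}\label{E1}
|K\setminus P_n|\le C_1n^{-2/d}
\end{equation}
outside an event of $\P$-probability $C\exp(-n^{1/4})$. In particular $Z_n(x)\ge Z_n\ge\exp(-Cn^{1/50})$. So an event of $\P$-probability at most $C\exp(-cn^{1/24})$ has probability at most $n^{-3}$ under both $\mu_n$ and $\mu_n^x$. We call such events negligible. Note that \eqref{E1} implies $o\in P_n$.

Fix $i$, write $v=v_i$, and use the coordinates $(w,r)$ with $w=z-(1-r)ae_i$. Then $\Gamma=\{\|w\|\le r\le1\}\subset K$ is a cone with apex $v$. Let $U\subset S^{d-2}$ be a fixed spherical cap around $e_i$ on which $\langle u,e_i\rangle\ge\frac12$ and $\langle u,e_i-e_j\rangle\ge\frac12$ for $j\ne i$. Let $\sigma$ be the uniform probability measure on $U$. For $u\in U$ put $T_u=r-\langle u,w\rangle$.

A point of $K$ has $w=rb+(1-r)a(q-e_i)$ with $b\in B$ and $q\in\Delta$, so
$$T_u=r(1-\langle u,b\rangle)+(1-r)a\langle u,e_i-q\rangle\ge\tfrac r2\|u-b\|^2+\tfrac14(1-r)a\|e_i-q\| .$$
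Thus $T_u\ge0$ on $K$, and for points of $K$ and any $s>0$,
\begin{equation}\label{cap}
T_u\le s\quad\Longrightarrow\quad\|w-ru\|\le\sqrt{2rs}+4s .
\end{equation}
Let $h=\theta n^{-2/d}$. By \eqref{cap} the cap $D_u=K\cap\{T_u\le h\}$ has volume at most $Ch^{d/2}$. We fix $\theta>0$ so small that $n|D_u|\le\frac18$.

Call $u$ {\it free} if $D_u$ contains no sample point at distance more than $\eps_0a$ from $v$. Since $h=o(a)$, \eqref{cap} shows that a point of $D_u$ at such a distance has $r\ge ca$. By \eqref{cap} again, one point spoils a set of directions of $\sigma$-measure at most $C(h/a)^{(d-2)/2}\le Cn^{-1/24}$. Under $\P$ these $n$ measures are independent, and their sum has mean at most $\frac18$. By Bernstein's inequality,
\begin{equation}\label{E2}
\sigma(\{u\colon u\text{ is free}\})\ge\tfrac34
\end{equation}
outside a negligible event.

\medskip\noindent{\it Step 2: A uniform point is useful.}
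Assume \eqref{E1} and \eqref{E2}. For free $u$, the cap $K\cap\{T_u\le h(2r-1)\}$ lies in $D_u\cap\{r\ge\frac12\}$, and hence is disjoint from $P_n$.

Put $A_u=\Gamma\cap\{r\ge\frac34,\ T_u\le Mh\}$. Then $|A_u|\ge c(Mh)^{d/2}$. By \eqref{cap}, a given point lies in $A_u$ for a set of directions of measure at most $C(Mh)^{(d-2)/2}$. For a large constant $M$ it follows that
$$\int_U\frac{|A_u\setminus P_n|}{|A_u|}\dint\sigma(u)\le\frac{C|K\setminus P_n|}{Mh}\le\frac18 .$$
So the free $u$ with $|A_u\cap P_n|\ge\frac12|A_u|$ have measure at least $\frac12$.

Take such a $u$, and a point $y$ with $r\ge\frac34$, $w=\rho u$ and $r-\frac h4\le\rho\le r$. On the set $y+\frac1{4M}(A_u\cap P_n-y)$ we have $r\ge\frac34$ and $T_u\le\frac h2$. This set therefore lies in $P_n^y\setminus P_n$, and $g(y)\ge c/n$. These points $y$ fill a volume of at least $ch$. Integrating \eqref{gain} gives
\begin{equation}\label{useful}
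Z_{n+1}/Z_n\ge1+ck\,n^{-1-2/d}.
\end{equation}

\medskip\noindent{\it Step 3: The vertices $v_i$ are occupied.}
Let $Q=P_n^x$. Let $\mathcal B$ be the event that \eqref{E1} and \eqref{E2} hold but no sample point is within $\eps_0a$ of $v$. Since $T_u(x)\ge a/2>h$, on $\mathcal B$ we have $D_u\cap Q=\emptyset$ for all free $u$. With $\Gamma_t=\Gamma\cap\{r\le t\}$ this gives, for fixed $t\in(0,1)$ and large $n$,
$$|\Gamma_t\setminus Q|\ge c\,t^{d-1}h ,$$
where $c$ does not depend on $t$. On the other hand $[v,Q]$ contains $v+t(\Gamma\cap P_n-v)$, so
$$|\Gamma_t\setminus[v,Q]|\le C_1t^dn^{-2/d}.$$
For a small constant $t$ we obtain $|[v,Q]|-|Q|\ge2c_1n^{-2/d}$ with $c_1>0$.

The function $y\mapsto|[y,Q]|$ is $C$-Lipschitz on $K$. Hence $|[y,Q]|-|Q|\ge c_1n^{-2/d}$ for all $y$ in a neighbourhood of $v$ in $\Gamma$ of volume $cn^{-2}$. By Lemma \ref{lem:sub}(a),
$$2Z_n(x)\ge Z_{n+1}(x)\ge cn^{-2}\big(1+c_1n^{-2/d}\big)^kZ_n(x)\,\mu_n^x(\mathcal B).$$
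If $C_0$ is large, this gives $\mu_n^x(\mathcal B)\le n^{-3}$.

\medskip\noindent{\it Step 4: The point $x$ is almost useless.}
Apply Step 3 for $i=1,\dots,d$. With $\mu_n^x$-probability $1-O(n^{-3})$, the polytope $P_n$ satisfies \eqref{E1} and contains the disc in \eqref{disc}. Suppose this is so, and let $q=(z,r)\in P_n^x$ have $r\ge a$. Then $\|z\|\le a+r\le2r$, so the segment $[x,q]$ meets the disc. As $q$ also lies between $x$ and a point of $P_n$, we get $q\in P_n$. Therefore
$$g(x)\le|K\cap\{r\le a\}|\le Ca^d=Cn^{-7/4},$$
and
$$\frac{Z_n}{Z_n(x)}=\E_{\mu_n^x}\Big(1-\frac{g(x)}{|P_n^x|}\Big)^k\ge1-Ck\,n^{-7/4}.$$
Since $\frac74>1+\frac2d$, comparison with \eqref{useful} shows $Z_n(x)<Z_{n+1}$. By Lemma \ref{lem:crit}, Theorem \ref{thm:d}(b) follows. \qed

\subsection{The Case of Low Moments in the Plane}

Let $d=2$ and $x\in\partial K$. We write $Q=P_n$ under $\mu_n$ and $Q=P_n^x$ under $\mu_n^x$. In the second case $x$ is almost surely a vertex. Let $f$ be the number of sample points which are vertices of $Q$. On unordered sets in convex position (together with $x$ in the second case), these points have a density proportional to
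\begin{equation}\label{dens}
(n)_f\,|Q|^{n+k-f},\qquad (n)_f=n(n-1)\cdots(n-f+1).
\end{equation}
The normalizing constant is $Z_n$, respectively $Z_n(x)$. Given $Q$, the other $n-f$ points are independent and uniform in $Q$.

Put $\tau=n^{-1/2}$ and $\cA=\{|Q|\ge1-\tau\}$. By \eqref{large} and \eqref{brunel}, the event $\cA$ fails with probability at most $Ce^{-c\sqrt n}$ under both measures.

Let $\ear(v)$ be the area of the triangle spanned by a vertex $v$ and its two neighbours. Inequalities for these areas go back to R\'enyi and Sulanke \cite{RS}. We use
\begin{equation}\label{ears}
\sum_v\ear(v)^{1/3}\le(4\pi^2|Q|)^{1/3}.
\end{equation}
To see this, join the midpoints of consecutive edges by parabolic arcs tangent to these edges. The arc at $v$ has affine length $(2\ear(v))^{1/3}$. The arcs bound a convex subset of $Q$. By the affine isoperimetric inequality \cite[Section 10.5]{Sch}, the cube of their total affine length is at most $8\pi^2|Q|$.

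\begin{lemma}\label{lem:ear}
For $0<\delta\le\tau$ put $\beta(\delta)=Cn\delta\exp\big((n+k)\delta/(1-2\tau)\big)$, with a suitable constant $C$.
\begin{itemize}
\item[(a)] $(1-\beta(\delta))\,\E_{\mu_n}f\le(4\pi^2/\delta)^{1/3}+o(1)$.
\item[(b)] The $\mu_n^x$-probability that $\ear(v)\le\delta$ for a neighbour $v$ of $x$ is at most $\beta(\delta)+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\cA$, deleting a vertex $v$ with $\ear(v)\le\delta$ leaves a polygon $Q'$ with $|Q'|\ge1-2\tau$. Fix $Q'$ and the edge, of length $l$, at which $v$ is to be inserted. Then $v$ has height at most $2\delta/l$ above this edge, and lies between the lines of the two adjacent edges.

If these lines do not diverge, the region available to $v$ has width at most $l$. If they diverge, they meet at a depth $H$ below the edge with $lH\ge2|Q'|$, and the width is at most $l(1+\delta/|Q'|)$. So the region has area at most $C\delta$.

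Inserting $v$ multiplies \eqref{dens} by at most $2n(1+\delta/|Q'|)^{n+k}$. Thus all insertions at one edge together have at most $\frac12\beta(\delta)$ times the weight of $Q'$. Summing over the two edges at $x$ gives (b). Summing over all edges shows that the expected number of vertices with $\ear(v)\le\delta$ is at most $\beta(\delta)\E_{\mu_n}f+o(1)$. The other vertices are counted by \eqref{ears}, which gives (a).
\end{proof}

The next lemma is what distinguishes the plane from higher dimensions.

\begin{lemma}\label{lem:four}
For all $k\ge1$ we have $Z_n/Z_n(x)\le1-ck/(n+k)$. For $k\ge n^2$ we have $Z_n/Z_n(x)\le\frac14+o(1)$.
\end{lemma}

\begin{proof}
We work under $\mu_n^x$, with $x=0$. Let $T=\ear(x)$ and $0<t\le1/(4n)$. Shrink the triangle spanned by $x$ and its neighbours towards $x$ until it has area $\min(T,t)$. Given $Q$ with $|Q|\ge1-\tau$, its interior contains no sample point with probability at least $1-2nt$. In that case $|P_n|\le|Q|-\min(T,t)$. Since $Z_n/Z_n(x)$ is the expectation of $(|P_n|/|Q|)^k$,
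\begin{equation}\label{G}
1-\frac{Z_n}{Z_n(x)}\ge(1-2nt)\,\E_{\mu_n^x}\big[1-e^{-k\min(T,t)};\,\cA\big].
\end{equation}

It remains to bound $T$ from below. If $Q$ is a triangle, then $T=|Q|$, which is more than enough on $\cA$. Otherwise let the vertices be $x,v_1,w_1,\dots,w_2,v_2$ in counterclockwise order, where $w_1=w_2$ is allowed. Let $b_i$ be the point where the ray from $w_i$ through $v_i$ leaves $K$, and write
$$v_i=(1-t_i)b_i+t_iw_i,\qquad E_i=|[x,b_i,w_i]| .$$
Condition on $b_1,b_2$ and on all vertices other than $v_1,v_2$. Every $(t_1,t_2)\in(0,1)^2$ gives a convex polygon. Indeed the angles at the $w_i$ are unchanged, the triangles $[x,v_i,w_i]$ keep their orientation, and the angle at $x$ is convex because $x\in\partial K$. The area of this polygon is $A-t_1E_1-t_2E_2$, where $E_1+E_2\le A\le1$.

By \eqref{dens} and polar coordinates at $w_i$, the conditional density of $(t_1,t_2)$ is proportional to
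$$\varphi(t_1,t_2)=(1-t_1)(1-t_2)\Big(1-\frac{t_1E_1+t_2E_2}A\Big)^m,\qquad m=n+k-f\ge k .$$
In the identity
$$\det(b_1,w_2)\det(w_1,b_2)=\det(b_1,w_1)\det(w_2,b_2)+\det(b_1,b_2)\det(w_1,w_2)$$
all determinants are nonnegative, so the left side is at least $4E_1E_2$. Put $\omega=\det(w_1,b_2)/(2E_1)$. Expanding $T=\frac12\det(v_1,v_2)$ gives
\begin{equation}\label{T}
T\ge\omega\,t_1(1-t_2)E_1+\omega^{-1}t_2(1-t_1)E_2 .
\end{equation}
Since $E_i\ge\ear(v_i)$ and $A\ge|Q|$, Lemma \ref{lem:ear}(b) lets us assume $E_1,E_2>\delta$ and $A\ge1-\tau$, at a cost of $\beta(\delta)+o(1)$ in probability.

For the first claim take $\delta=c/(n+k)$ with $\beta(\delta)\le\frac12$. Put $\rho_i=\frac14\min(1,A/(mE_i))$. Then $\int\varphi\le16\rho_1\rho_2$, while $\varphi\ge\frac1{16}$ on $[\rho_1,2\rho_1]\times[\rho_2,2\rho_2]$. So this box has conditional probability at least $2^{-8}$. On it, \eqref{T} gives
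$$T\ge(\rho_1E_1\rho_2E_2)^{1/2}\ge c/(n+k).$$
Now apply \eqref{G} with $t=c/(n+k)$.

For $k\ge n^2$ take $t=\delta=(\log n)/(2k)$. Then $\beta(\delta)\to0$, $nt\to0$, $kE_i\to\infty$ and $m/k\to1$. In the variables $s_i=kt_iE_i$, the function $\varphi$ is bounded by $e^{-s_1-s_2}$ and converges to it. So $(s_1,s_2)$ tends in total variation to a pair of independent standard exponential variables, and $t_i\to0$ in probability. By \eqref{T}, for each fixed $\zeta\in(0,1)$ the conditional expectation of $e^{-kT}$ is at most
$$\frac1{(1+\zeta\omega)(1+\zeta/\omega)}+o(1)\le\frac1{(1+\zeta)^2}+o(1).$$
Since $e^{-kt}\to0$, letting $\zeta\to1$ and using \eqref{G} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(a)]
By Lemma \ref{lem:crit} we need $Z_n/Z_{n+1}\ge Z_n/Z_n(x)$. For $k\le n/12$ this follows from Lemmas \ref{lem:sub}(c) and \ref{lem:four}. For larger $k$ we use that deleting a point which is not a vertex changes nothing, so that
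$$1-Z_n/Z_{n+1}\le\E_{\mu_{n+1}}f/(n+1).$$
If $n/12\le k\le n^2$, Lemma \ref{lem:ear}(a) with $\delta=c/(n+k)$ bounds the right side by $Cn^{-1/3}$. On the other hand $1-Z_n/Z_n(x)\ge c$ by Lemma \ref{lem:four}.

If $n^2\le k\le(1-\eps)\kappa n^3\log n$, take $\delta=(2+\eps)/(\kappa n^3)$. Then $k\delta\le(2-\eps)\log n$, so $\beta(\delta)\to0$. As $4\pi^2\kappa=\frac{27}{32}$, Lemma \ref{lem:ear}(a) gives
$$1-Z_n/Z_{n+1}\le\tfrac34(1+\eps/2)^{-1/3}+o(1).$$
Lemma \ref{lem:four} gives $1-Z_n/Z_n(x)\ge\frac34-o(1)$, which is larger.
\end{proof}

\subsection{The Case of a Truncated Regular Polygon}

Here we prove Theorem \ref{thm:2}(b). Let $\Lambda$ be a large absolute constant, and fix $\alpha\in(\frac34,1)$ with $(4\alpha/3)^3<1+\eps$. We distinguish two ranges.
\begin{itemize}
\item[(I)] If $(1+\eps)\kappa n^3\log n\le k\le\Lambda n^3\log n$, let $R$ be a regular polygon with $J=\lfloor\alpha n\rfloor$ vertices on a circle of radius one.
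\item[(II)] If $k>\Lambda n^3\log n$, let $R$ be a disc of radius one.
\end{itemize}
Let $K$ be obtained by cutting a small cap from $R$ along a chord of length $2\ell$, where $\ell\sim n^{-9/10}$. In case (I) the chord is a diagonal. Choose coordinates in which the chord has endpoints $p_1=(\ell,0)$ and $p_2=(-\ell,0)$ and $K$ lies above it. Let $x=0$. We will show
\begin{equation}\label{goal}
Z_{n+1}/Z_n\ge(1-\alpha)^{-1}-o(1),\qquad Z_n(x)/Z_n\le4+o(1).
\end{equation}
Since $\alpha>\frac34$, the theorem then follows from Lemma \ref{lem:crit}.

We use two elementary observations.
\begin{itemize}
\item[(i)] The points of $K$ within distance $1/k$ of a given $y\in K$ fill an area of at least $ck^{-2}$. Replacing $y$ by one of them in a convex hull of area at least $\frac12$ changes the $k$-th power of the area by a bounded factor.
\item[(ii)] In case (II), every convex polygon in $K$ with at most $n+1$ vertices and area at least $1-\tau$ gains at least $cn^{-3}$ in area by adding a suitable point of $K$.
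\end{itemize}
For (ii), note that the polygon contains the concentric disc of radius $\frac12$. Some sector of angle $2\phi\ge c/n$ in the upper half of $R$ contains no vertex. The midpoint of its arc adds area at least $c\sin\phi\,(1-\cos\phi)$.

\medskip\noindent{\it Step 1: The first inequality in \eqref{goal}.}
In case (II), the two observations give $Z_{n+1}/Z_n\ge ck^{-2}\exp(ck/n^3)$. This tends to infinity if $\Lambda$ is large.

In case (I), all ears of $R$ have the same area $E_0\sim4\pi^2(\alpha n)^{-3}$. By the choice of $\alpha$ there is a fixed $\eps'>0$ with $kE_0\ge(2+\eps')\log n$.

To bound $Z_n$ from below, shrink each ear triangle of $R$ towards its vertex by the factor $1/\log n$. Of these small triangles, $J'=J-O(n^{1/10})$ lie in $K$. Choose one point in each. Away from the chord, two consecutive points lie within $O(n^{-2}/\log n)$ of a common side of $R$. So their convex hull misses an area $O(n^{-2}/\log n+\ell^3)=O(n/k)$. Hence
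$$Z_n\ge J'!\,(E_0/\log^2n)^{J'}e^{-O(n)}=n^{-2J-o(n)} .$$

Valtr \cite{Va} showed that $j$ uniform points in a parallelogram are in convex position with probability $\big(\binom{2j-2}{j-1}/j!\big)^2$. Enclosing $K$ in a square we get
$$\P(f=j)\le2^n(C/j^2)^j=n^{-2j+o(n)}.$$

The area of a convex hull is convex in each generating point. So among polygons in $R$ with at most $j\le J$ vertices, some largest one has its vertices among those of $R$. Its complement splits into at least $J-j$ triangles spanned by vertices of $R$, each of area at least $E_0$. Since $k|R\setminus K|=O(k\ell^3)=o(n)$, we conclude that
$$\mu_n(f=j)\le n^{-\eps'(J-j)+o(n)}\qquad\text{uniformly in }j\le J .$$
Thus $f\ge(\alpha-o(1))n$ with probability tending to one. By \eqref{dens},
$$\frac{Z_{n+1}}{Z_n}\ge\E_{\mu_n}\frac{(n+1)|Q|}{n+1-f}\ge\frac1{1-\alpha}-o(1).$$

\medskip\noindent{\it Step 2: The shape of $Q$ near $x$.}
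From now on we work under $\mu_n^x$. By \eqref{ears}, one of any $n+1$ sample points can be deleted at a relative loss of area $O(n^{-3})$. Hence
$$Z_{n+1}(x)\le(n+1)\exp(Ck/n^3)\,Z_n(x).$$
Together with (i) this gives, for every $y\in K$ and fixed $\zeta>0$,
\begin{equation}\label{nogap}
\mu_n^x\big(\cA,\ |[y,Q]|-|Q|\ge\zeta\ell^3\big)\le Cnk^2\exp(Ck/n^3)(1+\zeta\ell^3)^{-k}\to0 .
\end{equation}

Magnify the first coordinate by $\ell^{-1}$ and the second by $\ell^{-2}$. Then $K$ converges locally to
$$\Pi=\{(\xi,h)\colon h\ge0,\ h\ge(\xi^2-1)/2\}.$$
On $\cA$ the polygon $Q$ contains the segment from $x$ to the centre of $R$, which becomes the positive vertical axis. If a fixed interior point of $\Pi$ off this axis stayed at a positive distance from the magnified $Q$, adding it would increase the magnified area by a positive amount. So \eqref{nogap} shows that $Q$ also converges locally to $\Pi$, in probability.

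In the polygon $[p_1,Q]$ the vertex $p_1$ follows $x$. Since a parabola contains no segment, the next two vertices tend to $p_1$ in probability, in the magnified picture. The same holds at $p_2$.

\medskip\noindent{\it Step 3: The point $p_1$ hides at most one vertex.}
Let $u$ be the vertex following $p_1$ in $[p_1,Q]$. The vertices of $Q$ strictly between $x$ and $u$ lie in the triangle $[x,p_1,u]$, and we call them hidden. We claim that the probability of two or more hidden vertices tends to zero.

In case (I), condition on the vertices which are not hidden. They determine $u$, $E=|[x,p_1,u]|$ and $A=|[p_1,Q]|$. By Step 2 we may assume $E\le\ell^3$ and $A\ge\frac12$. Let $j$ be the number of these vertices other than $x$, and put $w=(n)_{j+1}A^{n+k-j-1}$.

By \eqref{dens}, the configurations with $r\ge2$ hidden vertices have total weight at most $w(2n)^{r-1}E^r$. Every interior point of the triangle can occur as a single hidden vertex. The points for which the area of $Q$ is at least $A-1/k$ contribute a weight of at least $cwE\min(1,(kE)^{-2})$. So the conditional probability of $r\ge2$ is at most
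$$C\sum_{r\ge2}(2n\ell^3)^{r-1}k^2\ell^6=O(nk^2\ell^9)=O(n^{-11/10}\log^2n).$$

In case (II), suppose that $\cA$ occurs and $X_1,X_2$ are hidden. Then $Q\subset Q^*=[x,p_1,X_3,\dots,X_n]$. Compare this with the configurations in which $X_1$ is within $1/k$ of $p_1$, and $X_2$ is within $1/k$ of the point given by (ii) for $Q^*$. Using (i) and summing over all pairs of indices, we bound the probability by $Cn^2k^4\exp(-ck/n^3)+o(1)$. This tends to zero if $\Lambda$ is large. The claim is proved, and it holds for $p_2$ in the same way.

\medskip\noindent{\it Step 4: The second inequality in \eqref{goal}.}
Let $x,v_1,w_1,\dots,w_2,v_2$ be the vertices of $Q$, and condition on the polygon $Q'$ obtained by deleting $v_1$ and $v_2$. By Steps 2 and 3 we may assume that $w_i$ is a vertex of $[p_i,Q']$, and that $w_i\to p_i$ in the magnified picture.

By \eqref{dens}, the conditional density of $(v_1,v_2)$ is proportional to
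$$\big(|Q'|+|[x,v_1,w_1]|+|[x,v_2,w_2]|\big)^m,\qquad m\ge k,$$
on a product $\Omega_1\times\Omega_2$. Here $\Omega_i$ is the set of points of $K$ which can be inserted as a vertex between $x$ and $w_i$. It contains the interior of the triangle $\Delta_i=[x,p_i,w_i]$. It is contained in the triangle $[x,p_i,\lambda_iw_i]$, where $\lambda_iw_i$ lies on the tangent to the circle at $p_i$. Since $w_i\to p_i$, we have $\lambda_i\to1$.

The density is constant along lines parallel to $[x,w_i]$, and the sections of the two triangles by such a line have length ratio $\lambda_i$. Hence $\Delta_1\times\Delta_2$ has conditional probability at least $(\lambda_1\lambda_2)^{-1}\to1$.

On this event write $v_i=(1-s_i-t_i)p_i+s_ix+t_iw_i$ and $E_i=|\Delta_i|$. Given $s_1,s_2$, the density of $(t_1,t_2)$ is proportional to $(A-t_1E_1-t_2E_2)^m$ on $[0,1-s_1]\times[0,1-s_2]$, with some $A\le1$. Its product with $\exp(kt_1E_1+kt_2E_2)$ is nonincreasing in each variable. Generating first $t_1$ and then $t_2$, we can therefore couple them with independent standard exponential variables $S_1,S_2$ so that $kt_iE_i\le S_i$.

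The first coordinate of $v_i$ has modulus at most $(1+o(1))\ell$, and $|[x,p_i,v_i]|=t_iE_i$. Consequently
$$\ear(x)\le(1+o(1))(t_1E_1+t_2E_2)\le(1+o(1))(S_1+S_2)/k .$$
Finally $|P_n|\ge|Q|-\ear(x)$, and $|Q|\to1$ in probability. So
$$\frac{Z_n}{Z_n(x)}\ge\E_{\mu_n^x}\Big(1-\frac{\ear(x)}{|Q|}\Big)^k\ge\E e^{-S_1-S_2}-o(1)=\frac14-o(1).$$
This proves \eqref{goal}, and with it Theorem \ref{thm:2}(b). \qed

\begin{thebibliography}{99}

\bibitem{Ai} D. Aiger, Monotonicity of expected face numbers of random polytopes in $\R^3$. arXiv:2612.05819.

\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988), 274--291.

\bibitem{BR} M. Beermann and M. Reitzner, Monotonicity of functionals of random polytopes. arXiv:1706.08342.

\bibitem{Br} V.-E. Brunel, A universal deviation inequality for random polytopes. arXiv:1311.2902.

\bibitem{KRR} S. Kunis, B. Reichenwallner and M. Reitzner, Monotonicity of the sample range of 3-D data: moments of volumes of random tetrahedra. arXiv:1612.01893.

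\bibitem{Me} M. Meckes, Monotonicity of volumes of random simplices. In: Recent Trends in Convex and Discrete Geometry, 2006.

\bibitem{PT} M. Pafis and N. Tziotziou, Monotonicity of the expected number of vertices of random polytopes in arbitrary dimension. arXiv:2612.45548.

\bibitem{Ra} L. Rademacher, On the monotonicity of the expected volume of a random simplex. Mathematika 58 (2012), 77--91.

\bibitem{RR} B. Reichenwallner and M. Reitzner, On the monotonicity of the moments of volumes of random simplices. Mathematika 62 (2016), 949--958.

\bibitem{Re} M. Reitzner, Random polytopes. In: New Perspectives in Stochastic Geometry, Oxford Univ. Press, 2010, 45--76.

\bibitem{RS} A. R\'enyi and R. Sulanke, \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. Z. Wahrscheinlichkeitstheorie Verw. Geb. 2 (1963), 75--84.

\bibitem{Sch} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory. Second edition, Cambridge Univ. Press, 2014.

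\bibitem{Va} P. Valtr, Probability that $n$ random points are in convex position. Discrete Comput. Geom. 13 (1995), 637--643.

\bibitem{Vu} V. H. Vu, Sharp concentration of random polytopes. Geom. Funct. Anal. 15 (2005), 1284--1318.

\end{thebibliography}

\end{document}
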